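\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Oracle Inequalities for Monotone Regression of Every Order\\ under Second Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares estimator of a regression function whose $r$'th order divided differences are nonnegative. The cases $r=1$ and $r=2$ are isotonic and convex regression. For $r=1$ and i.i.d.\ errors with variance $\sigma^2$, Guntuboyina and Sen proved a sharp oracle inequality with remainder $4\sigma^2(k/n)\log(en/k)$, where $k$ is the number of pieces. They left open whether a bound of this kind holds in convex regression with non-Gaussian errors. We show that their inequality, with $e$ replaced by a constant depending only on $r$, holds for every order $r$, every design, and all independent errors with variances at most $\sigma^2$. In this generality the constant $4$ is optimal for every $r\ge2$, and the optimal constant for $r=1$ is $2$. For martingale difference errors the optimal constants are $10$ and $5$, respectively. For errors that are only uncorrelated, the logarithm must be replaced by its cube.
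\end{abstract}

\section{Introduction}\label{sec:Intro}
Suppose that at fixed design points $x_1<\dots<x_n$ on the real line we observe
\begin{equation*}
y_i=\theta_i^*+\eps_i,\qquad\text{for } i=1,\dots,n,
\end{equation*}
where $\eps_1,\dots,\eps_n$ are mean-zero errors. In vector form, $Y=\theta^*+\eps$. We identify $\R^n$ with the space of functions on $\X:=\{x_1,\dots,x_n\}$. For $A\subseteq\X$ let $\omega_A(x):=\prod_{t\in A}(x-t)$. The divided difference of $f\in\R^n$ on a set $T\subseteq\X$ is
\begin{equation}\label{eq:DD}
f[T]:=\sum_{x\in T}\frac{f(x)}{\omega_{T\setminus x}(x)} .
\end{equation}
For an integer $r\ge1$, the \emph{$r$-monotone} vectors form the closed convex cone
\begin{equation}\label{eq:Cone}
\K_r=\K_r(\X):=\big\{\theta\in\R^n:\theta[\{x_i,\dots,x_{i+r}\}]\ge0\text{ for }1\le i\le n-r\big\},
\end{equation}
which is all of $\R^n$ if $n\le r$. The \emph{number of pieces} $k(\theta)$ of $\theta\in\K_r$ is one plus the number of strict inequalities in \eqref{eq:Cone}.

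\begin{example}[Isotonic regression]
The cone $\K_1$ equals $\I_n:=\{\theta:\theta_1\le\dots\le\theta_n\}$ for every design, and $k(\theta)$ counts the constant blocks of $\theta$.
\end{example}

\begin{example}[Convex and higher order regression]
The cone $\K_2$ consists of the restrictions of convex functions to $\X$, and $k(\theta)$ counts affine pieces. In general, $\K_r$ contains the restriction of every function with a nondecreasing $(r-1)$'th derivative, and $k(\theta)=1$ exactly when $\theta$ is a polynomial of degree less than $r$.
\end{example}

Write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$. The least squares estimator (LSE) and its risk are
\[
\hat\theta:=\Pi_{\K_r}(Y)\qquad\text{and}\qquad R(\hat\theta,\theta^*):=\frac1n\E\|\hat\theta-\theta^*\|^2 .
\]
Our starting point is Theorem 2.1 of Guntuboyina and Sen \cite{GS18}: if $r=1$ and the errors are i.i.d.\ with variance $\sigma^2$, then for every $\theta^*\in\R^n$,
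\begin{equation}\label{eq:GS}
R(\hat\theta,\theta^*)\le\inf_{\theta\in\I_n}\left[\frac1n\|\theta^*-\theta\|^2+\frac{4\sigma^2k(\theta)}{n}\log\frac{en}{k(\theta)}\right].
\end{equation}
Under the same hypotheses, Soloff, Guntuboyina and Pitman \cite{SGP19} later replaced $4$ by the optimal value $1$. Both proofs use the exchangeability of the errors and an explicit formula for the isotonic LSE. No such formula is available for $r\ge2$, and the extension of adaptive risk bounds to non-Gaussian errors in convex regression is posed as an open problem in \cite[Sections 3.1 and 6]{GS18}.

We extend \eqref{eq:GS} to every order $r$, to every design, and to errors that need be neither identically distributed nor independent. We also find the best coefficient of $\sigma^2(k/n)\log(n/k)$ in the remainder, for errors with variances at most $\sigma^2$:
\begin{center}
\begin{tabular}{l|cc}
errors & $r=1$ & every $r\ge2$\\ \hline
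independent & $2$ & $4$\\
martingale differences & $5$ & $10$\\
uncorrelated & of order $\log^2n$ & of order $\log^2n$
\end{tabular}
\end{center}

Section~\ref{sec:Iso} treats isotonic regression. Section~\ref{sec:Higher} contains our main result, Theorem~\ref{thm:Main}, followed by the matching lower bounds and the general lemmas behind the proofs. Section~\ref{sec:Open} lists some remaining questions. The proofs are in Appendix~\ref{sec:Proofs}.

\subsection{Assumptions on the errors}
We use the errors only through two maximal inequalities. We assume that there are $\alpha,\beta>0$ and $\sigma_1,\dots,\sigma_n\ge0$ such that, for every deterministic $c\in\R^n$,
\begin{equation}\label{eq:M}
\E\max_{1\le j\le n}\Big(\sum_{i\le j}c_i\eps_i\Big)_+^2\le\alpha\sum_{i=1}^nc_i^2\sigma_i^2,
\qquad
\E\max_{1\le j\le n}\Big(\sum_{i\ge j}c_i\eps_i\Big)_+^2\le\beta\sum_{i=1}^nc_i^2\sigma_i^2 .
\end{equation}
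Here $u_+:=\max(u,0)$. Throughout, $\sigma>0$ is an upper bound for all the $\sigma_i$. Every subvector of $\eps$ inherits \eqref{eq:M}. In the first three examples below, $\sigma_i^2=\E\eps_i^2$.

\begin{example}[Martingale differences]\label{ex:Mart}
If $\E(\eps_i\mid\eps_1,\dots,\eps_{i-1})=0$ for all $i$, then \eqref{eq:M} holds with $\alpha=4$ and $\beta=1$. The first inequality is Doob's. For the second, let $D_0:=0$ and $D_i:=(D_{i-1}+c_i\eps_i)_+$. Then $\E D_i^2\le\E D_{i-1}^2+c_i^2\sigma_i^2$ and $D_n=\max_j(\sum_{i\ge j}c_i\eps_i)_+$.
\end{example}

\begin{example}[Independent errors]\label{ex:Ind}
For independent errors the last argument works in both directions, so $\alpha=\beta=1$. This is a case of the inequality of Newman and Wright \cite{NW81}, which rests on the same recursion.
\end{example}

\begin{example}[Uncorrelated errors]\label{ex:Unc}
For uncorrelated errors, the Rademacher--Menshov inequality (see \cite[Chapter IV]{Doob53}) gives \eqref{eq:M} with $\alpha=\beta=(\log_2(4n))^2$.
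\end{example}

\begin{example}[Linear processes]
Let $\eps_i=\sum_{l\in\mathbb Z}a_l\eta_{i-l}$, where $\sum_l|a_l|<\infty$ and the $\eta_l$ are independent with mean zero and variance at most one. By Example~\ref{ex:Ind} and Minkowski's inequality, \eqref{eq:M} holds with $\alpha=\beta=1$ and $\sigma_i=\sum_l|a_l|$.
\end{example}

\section{Risk bounds in isotonic regression}\label{sec:Iso}
For $\theta\in\I_n$, let $\ell_i(\theta)$ and $\ell_i'(\theta)$ be the positions of the index $i$ within its constant block, counted from the left and from the right. Thus, if the block is $\{a,\dots,b\}$, then $\ell_i(\theta)=i-a+1$ and $\ell'_i(\theta)=b-i+1$.

\begin{theorem}\label{thm:Iso}
Let $r=1$ and assume \eqref{eq:M}. For every $\theta^*\in\R^n$,
\begin{align}
R(\hat\theta,\theta^*)&\le\inf_{\theta\in\I_n}\left[\frac1n\|\theta^*-\theta\|^2+\frac1n\sum_{i=1}^n\sigma_i^2\Big(\frac{\alpha}{\ell_i(\theta)}+\frac{\beta}{\ell'_i(\theta)}\Big)\right]\label{eq:IsoHet}\\
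&\le\inf_{\theta\in\I_n}\left[\frac1n\|\theta^*-\theta\|^2+\frac{(\alpha+\beta)\sigma^2k(\theta)}{n}\log\frac{en}{k(\theta)}\right].\label{eq:IsoHom}
\end{align}
\end{theorem}

For independent errors, \eqref{eq:IsoHom} is \eqref{eq:GS} with $2$ in place of $4$ and without the assumption of a common distribution. Inequality \eqref{eq:IsoHet} shows in addition that a noisy observation costs little unless it lies near the end of a block.

\begin{remark}[Earlier work]
Oracle inequalities of this form originate with Chatterjee, Guntuboyina and Sen \cite{CGS15}, and Bellec \cite{Bellec18} proved the sharp version for Gaussian errors. The order $\sigma^2(k/n)\log(en/k)$ of the risk at a nondecreasing vector with $k$ blocks can be obtained from the work of Zhang \cite{Zhang02}, who used maximal inequalities and allowed non-identically distributed errors. The contribution of Theorem~\ref{thm:Iso} is the explicit weights and the optimal constants. For i.i.d.\ errors, the bound of \cite{SGP19} is smaller by a factor of two; Theorem~\ref{thm:Opt} shows that this factor cannot be avoided once the distributions may differ. For the $\ell_1$-loss, bounds in terms of the average of the variances were recently obtained by Baraud \cite{Baraud26}, building on \cite{BM25}.
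\end{remark}

\section{Risk bounds in convex and higher order regression}\label{sec:Higher}

\subsection{The adaptive risk bound}
For $r\ge2$ the cone $\K_r$ depends on the design, but the following bound does not.

\begin{theorem}\label{thm:Main}
There is a universal constant $C$ with the following property. Let $r\ge2$, let $x_1<\dots<x_n$ be arbitrary, and assume \eqref{eq:M}. Then for every $\theta^*\in\R^n$,
\begin{equation}\label{eq:Main}
R(\hat\theta,\theta^*)\le\inf_{\theta\in\K_r}\left[\frac1n\|\theta^*-\theta\|^2+\frac{(\alpha+\beta)\sigma^2k(\theta)}{n}\Big(2\log\frac{n}{k(\theta)}+Cr^5\Big)\right].
\end{equation}
\end{theorem}

In particular, for independent errors with variances at most $\sigma^2$,
\begin{equation}\label{eq:MainInd}
R(\hat\theta,\theta^*)\le\inf_{\theta\in\K_r}\left[\frac1n\|\theta^*-\theta\|^2+\frac{4\sigma^2k(\theta)}{n}\log\frac{C_rn}{k(\theta)}\right],
\end{equation}
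where $C_r$ depends on $r$ alone. For martingale differences the same bound holds with $10$ in place of $4$. An $r$-monotone vector can have $r$ monotone stretches, so one might expect the coefficient of the logarithm to grow with $r$. The theorem shows that it stops growing at $r=2$.

\begin{remark}[Convex regression]
For $r=2$ and Gaussian errors, Bellec \cite[Section 4]{Bellec18} proved a sharp oracle inequality for every design, with remainder $8\sigma^2(k/n)\log(en/k)$. His approach uses concentration of measure and the unimodality of convex vectors. It does not extend to second moments, since unimodal least squares is not robust to heavy tails \cite[Example 5]{HW18}. The closest result we know for heavy tails is that of Han and Wellner \cite[Theorem 3]{HW18}; see also \cite{KP22}. They take a uniform random design, a bounded regression function, and i.i.d.\ errors with $\int_0^\infty\mathbb P(|\eps_1|>t)^{1/2}dt<\infty$. Their inequality concerns the population loss, holds in probability, and has an unspecified leading constant and a remainder $(k/n)\log^2n$. Inequality \eqref{eq:MainInd} holds in expectation, with leading constant one and a single logarithm, under second moments alone. Up to the value of $C_2$ it answers the question in \cite[Section 3.1]{GS18}, and its remainder is smaller than Bellec's once $n/k$ exceeds an absolute constant.
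\end{remark}

\begin{remark}[Higher orders]
For equispaced designs and Gaussian errors, the risk over $\K_r$ is bounded in \cite{CGS15} in terms of the statistical dimension of the cone. For $r\ge3$ we know of no published bound of order $\log n$ on this dimension that is uniform over designs, even in the Gaussian case.
\end{remark}

\subsection{Optimality of the constants}
The constants in the table of Section~\ref{sec:Intro} are already needed at $\theta^*=0$, where $k(\theta^*)=1$. Given a class of error distributions, let $\Lambda_{n,r}$ be the supremum of $nR(\hat\theta,0)=\E\|\Pi_{\K_r}(\eps)\|^2$ over all designs of size $n$ and all errors in the class that have mean zero and variances at most one.

\begin{theorem}\label{thm:Opt}
Fix $r\ge1$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For independent errors, $\Lambda_{n,r}=2\min(r,2)\log n+O(1)$.
\item[(ii)] For martingale differences, $\Lambda_{n,r}=(5\min(r,2)+o(1))\log n$.
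\item[(iii)] For uncorrelated errors, $\Lambda_{n,r}$ lies between two positive constant multiples of $\log^3n$.
\end{enumerate}
\end{theorem}

Part (ii) shows that \eqref{eq:GS}, with its constant $4$, is false for martingale differences with variances at most $\sigma^2$. The least favorable errors and designs in the proof depend on $n$.

\subsection{General tools}\label{sec:Tools}
The upper bounds rest on three deterministic lemmas. The first reduces an oracle inequality to the case $\theta^*=0$. It is the tangent cone argument of \cite[Proposition 2.1]{Bellec18}, which is also the first step in \cite{GS18}.

\begin{lemma}\label{lem:Blocks}
Let $\theta\in\K_r$ and $k:=k(\theta)$. Let $i_1<\dots<i_{k-1}$ be the indices of the strict inequalities in \eqref{eq:Cone}, and put $i_0:=0$, $i_k:=n$ and $\X_l:=\{x_i:i_{l-1}<i\le i_l\}$. Then
\[
\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+\sum_{l=1}^k\big\|\Pi_{\K_r(\X_l)}(\eps|_{\X_l})\big\|^2 .
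\]
\end{lemma}

The second lemma turns a maximal inequality into a bound for weighted monotone regression, with no loss in the constant.

\begin{lemma}\label{lem:Path}
Let $\xi\in\R^N$, $w_1,\dots,w_N>0$ and $W_i:=w_1+\dots+w_i$. With $1/W_{N+1}:=0$,
\[
\sup_{h_1\ge\dots\ge h_N\ge0}\ \sum_{i=1}^N(2\xi_ih_i-w_ih_i^2)\le\sum_{i=1}^N\Big(\frac1{W_i}-\frac1{W_{i+1}}\Big)\max_{j\le i}\,(\xi_1+\dots+\xi_j)_+^2 .
\]
\end{lemma}

Take expectations in Lemma~\ref{lem:Path}, apply \eqref{eq:M}, and interchange the two sums. For indices $j_1<\dots<j_N$ and deterministic $c_i$ and $w_i$, this gives
\begin{equation}\label{eq:Key}
\E\sup_{h_1\ge\dots\ge h_N\ge0}\ \sum_{i=1}^N(2c_i\eps_{j_i}h_i-w_ih_i^2)\le\alpha\sum_{i=1}^N\frac{c_i^2\sigma_{j_i}^2}{W_i}.
\end{equation}
If instead $j_1>\dots>j_N$, then \eqref{eq:Key} holds with $\beta$ in place of $\alpha$.

The third lemma allows us to work with vectors that vanish at $r$ prescribed design points. Assume $n>r$, and let $\Delta(S):=\prod_{s,t\in S,\,s<t}(t-s)$. Define a probability distribution on the subsets $S\subseteq\X$ of size $r$ by
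\[
\pi(S):=\frac{\Delta(S)^2}{D},\qquad D:=\sum_{|S|=r}\Delta(S)^2 .
\]

\begin{lemma}[Random interpolation]\label{lem:Interp}
Suppose that weights $a_S(x)>0$, for $|S|=r$ and $x\in\X\setminus S$, satisfy
\begin{equation}\label{eq:Share}
\sum_{x\in T}a_{T\setminus x}(x)\le1\qquad\text{for every }T\subseteq\X\text{ with }|T|=r+1 .
\end{equation}
Let $P$ be the orthogonal projection onto the polynomials of degree less than $r$, and let
\begin{equation}\label{eq:Gamma}
\Gamma_S:=\sup_{g\in\K_r:\ g=0\text{ on }S}\ \sum_{x\in\X\setminus S}\big(2\eps(x)g(x)-a_S(x)g(x)^2\big).
\end{equation}
Then $\|\Pi_{\K_r}(\eps)\|^2\le\|P\eps\|^2+\sum_S\pi(S)\Gamma_S$.
\end{lemma}

\begin{remark}
The distribution $\pi$ is known as volume sampling. Derezi\'nski and Warmuth \cite{DW17} showed that interpolation at a volume sample is unbiased for the least squares fit, and that it multiplies the residual sum of squares by $r+1$ on average. These two facts give Lemma~\ref{lem:Interp} with $a_S\equiv1/(r+1)$, which would cost a factor $r+1$ in \eqref{eq:Main}. Condition \eqref{eq:Share} lets us take $a_S(x)$ close to one at the points that produce the logarithmic term.
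\end{remark}

\section{Some open problems}\label{sec:Open}
\textbf{Dependence on the order.} We have not optimized the term $Cr^5$ in \eqref{eq:Main}. It cannot be of smaller order than $r$, because $\K_r$ contains a subspace of dimension $r$ when $n\ge r$. We do not know whether $Cr$ suffices.

\medskip\noindent
\textbf{Many pieces.} Theorem~\ref{thm:Opt} shows that our constants are the smallest that are valid for all $k$ simultaneously. It leaves open the best constant for a given $k\ge2$, particularly for $r\ge3$, where neighboring pieces are tied together by smoothness conditions.

\appendix
\section{Proofs}\label{sec:Proofs}
We repeatedly use the fact that, for a closed convex cone $K$,
\begin{equation}\label{eq:Var}
\|\Pi_K(z)\|^2=\sup_{u\in K}\big(2\langle z,u\rangle-\|u\|^2\big).
\end{equation}
We also use the integral comparison
\begin{equation}\label{eq:Log}
\sum_{i=1}^N\frac{u_i}{u_0+u_1+\dots+u_i}\le\log\frac{u_0+u_1+\dots+u_N}{u_0}\qquad\text{for }u_0>0,\ u_1,\dots,u_N\ge0 .
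\end{equation}
The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:Blocks}}
As $\hat\theta$ is the projection of $Y$ onto a convex set containing $\theta$, we have $\|Y-\hat\theta\|^2+\|\hat\theta-\theta\|^2\le\|Y-\theta\|^2$. With $u:=\hat\theta-\theta$, this reads
\[
\|\hat\theta-\theta^*\|^2\le\|\theta-\theta^*\|^2+2\langle\eps,u\rangle-\|u\|^2 .
\]
If $T=\{x_i,\dots,x_{i+r}\}\subseteq\X_l$, then $i_{l-1}<i<i_l$, so $\theta[T]=0$ and $u[T]\ge0$. Hence $u|_{\X_l}\in\K_r(\X_l)$, and we apply \eqref{eq:Var} on each $\X_l$.\qed

\subsection{Proof of Lemma~\ref{lem:Path}}
Let $h$ be the maximizer and put $h_{N+1}:=0$. Let $j_1<\dots<j_p$ be the indices $j$ with $h_j>h_{j+1}$. A small multiple, of either sign, of the indicator of $\{1,\dots,j_l\}$ can be added to $h$ without violating the constraints. Therefore
\[
V_l:=\sum_{i\le j_l}\xi_i=\sum_{i\le j_l}w_ih_i\ge W_{j_l}h_{j_l}.
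\]
With $V_0:=0$, the sequence $V_0,\dots,V_p$ is increasing. Since $h$ is constant on each of the blocks ending at $j_1,\dots,j_p$ and is zero afterwards, the supremum equals
\[
\sum_{l=1}^ph_{j_l}(V_l-V_{l-1})\le\sum_{l=1}^p\frac{V_l^2-V_{l-1}^2}{W_{j_l}}
=\sum_{i=1}^N\Big(\frac1{W_i}-\frac1{W_{i+1}}\Big)\sum_{l:\,j_l\le i}(V_l^2-V_{l-1}^2).
\]
The inner sum telescopes, and it is at most $\max_{j\le i}(\xi_1+\dots+\xi_j)_+^2$.\qed

\subsection{Proof of Theorem~\ref{thm:Iso}}
If $u\in\I_n$, then $u_-:=(-u)_+$ is nonincreasing, $u_+$ is nondecreasing, and
\[
2\langle\eps,u\rangle-\|u\|^2=\big(2\langle-\eps,u_-\rangle-\|u_-\|^2\big)+\big(2\langle\eps,u_+\rangle-\|u_+\|^2\big).
\]
Two applications of \eqref{eq:Key} with $w_i=1$, one in each direction, give
\[
\E\|\Pi_{\I_n}(\eps)\|^2\le\sum_{i=1}^n\sigma_i^2\Big(\frac\alpha i+\frac\beta{n-i+1}\Big).
\]
Using this on each constant block of $\theta$ in Lemma~\ref{lem:Blocks} proves \eqref{eq:IsoHet}. If the blocks have lengths $n_1,\dots,n_k$, the sum in \eqref{eq:IsoHet} is at most $(\alpha+\beta)\sigma^2\sum_l\log(en_l)$. Jensen's inequality now gives \eqref{eq:IsoHom}.\qed

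\subsection{Proof of Lemma~\ref{lem:Interp}}
Adding a polynomial of degree less than $r$ does not affect membership of $\K_r$. By \eqref{eq:Var},
\[
\|\Pi_{\K_r}(\eps)\|^2=\|P\eps\|^2+\sup_{f\in\K_r:\ Pf=0}\big(2\langle\eps,f\rangle-\|f\|^2\big).
\]
Fix $f\in\K_r$ with $Pf=0$. Let $V$ be the $n\times r$ matrix with columns $1,x,\dots,x^{r-1}$, so that $V^\top f=0$. By the Cauchy--Binet formula, $\det(V^\top V)=D$. For $z\in\R^n$ and $|T|=r+1$, the minor of the matrix $(V\ z)$ with rows in $T$ is $\Delta(T)z[T]$. Applying the Cauchy--Binet formula to the block triangular matrix $(V\ z)^\top(V\ f)$, we get
\begin{equation}\label{eq:CB}
\langle z,f\rangle=\frac1D\sum_{|T|=r+1}\Delta(T)^2z[T]f[T].
\end{equation}

Let $g_S$ be $f$ minus the polynomial of degree less than $r$ that interpolates $f$ on $S$. Then $g_S\in\K_r$ and $g_S=0$ on $S$. For $x\notin S$ and $T=S\cup\{x\}$, formula \eqref{eq:DD} gives $f[T]=g_S[T]=g_S(x)/\omega_S(x)$. Also $\Delta(T)^2=\Delta(S)^2\omega_S(x)^2$. Thus
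\[
\pi(S)g_S(x)=\frac{\Delta(T)^2f[T]}{D\,\omega_{T\setminus x}(x)}\qquad\text{and}\qquad\pi(S)g_S(x)^2=\frac{\Delta(T)^2f[T]^2}{D}.
\]
Multiply the first identity by $\eps(x)$ and the second by $a_S(x)$, and sum over the pairs $(S,x)$, grouped according to $T$. By \eqref{eq:DD}, \eqref{eq:Share} and \eqref{eq:CB},
\[
\sum_S\pi(S)\langle\eps,g_S\rangle=\langle\eps,f\rangle,\qquad\sum_S\pi(S)\sum_{x\notin S}a_S(x)g_S(x)^2\le\|f\|^2 .
\]
Hence $2\langle\eps,f\rangle-\|f\|^2\le\sum_S\pi(S)\Gamma_S$.\qed

\subsection{Proof of Theorem~\ref{thm:Main}}\label{sec:PfMain}
By Lemma~\ref{lem:Blocks} and Jensen's inequality, it suffices to prove that, for every $n$ and every design,
\begin{equation}\label{eq:Null}
\E\|\Pi_{\K_r}(\eps)\|^2\le(\alpha+\beta)\sigma^2(2\log n+Cr^5).
\end{equation}
After dividing $\eps$ by $\sigma\sqrt{\alpha+\beta}$, we may assume that \eqref{eq:M} holds with
\begin{equation}\label{eq:Norm}
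\sigma_1=\dots=\sigma_n=1\qquad\text{and}\qquad\alpha+\beta=1 .
\end{equation}
For a unit vector $u$ we then have $\E\langle u,\eps\rangle^2=\E\langle u,\eps\rangle_+^2+\E\langle-u,\eps\rangle_+^2\le1$. This proves \eqref{eq:Null} when $n\le r$, and it shows that $\E\|P\eps\|^2\le r$. From now on let $n>r$.

We now choose the weights in Lemma~\ref{lem:Interp}. For $A\subseteq\X$ with $|A|=r-1$, define a probability measure on $\X$ and its two-sided tail function by
\[
\nu_A(x):=\frac{\omega_A(x)^2}{\|\omega_A\|^2},\qquad q_A(x):=\min\big\{\nu_A((-\infty,x]),\ \nu_A([x,\infty))\big\}.
\]
Note that $0<q_A(x)\le1$ for $x\in\X\setminus A$. Put
\begin{equation}\label{eq:Weights}
a_S(x):=\Bigg(1+\sum_{t\in S}\Big(\frac{q_{S\setminus t}(x)}{q_{S\setminus t}(t)}\Big)^{1/8}\Bigg)^{-1},\qquad B_S:=1+\sum_{t\in S}q_{S\setminus t}(t)^{-1/8}.
\end{equation}

To verify \eqref{eq:Share} we use an elementary inequality for reciprocal matrices, familiar from the theory of pairwise comparisons. Fix $T$. Let $\rho_{xx}:=1$, and for distinct $x,y\in T$ let $\rho_{xy}:=(q_A(x)/q_A(y))^{1/8}$ with $A=T\setminus\{x,y\}$. Then $\rho_{xy}\rho_{yx}=1$, and $a_x:=a_{T\setminus x}(x)$ equals $1/\sum_y\rho_{xy}$. Therefore
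\[
\sum_xa_x=\sum_{x,y}a_x^2\rho_{xy}=\frac12\sum_{x,y}(a_x^2\rho_{xy}+a_y^2\rho_{yx})\ge\Big(\sum_xa_x\Big)^2,
\]
which is \eqref{eq:Share}.

Next we bound the fourth moment of $B_S$. Since $\nu_A\{q_A\le u\}\le2u$ for all $u>0$,
\[
\sum_{t\notin A}\nu_A(t)q_A(t)^{-1/2}\le\int_0^\infty\min(1,2v^{-2})\,dv<3 .
\]
We have $\pi(A\cup\{t\})=p_A\nu_A(t)$ for $t\notin A$, where $p_A:=\Delta(A)^2\|\omega_A\|^2/D$. Each $S$ arises from $r$ pairs $(A,t)$, so $\sum_Ap_A=r$. By H\"older's inequality,
\begin{equation}\label{eq:Moment}
\sum_S\pi(S)B_S^4\le(r+1)^3\Big(1+\sum_Ap_A\sum_{t\notin A}\nu_A(t)q_A(t)^{-1/2}\Big)\le(r+1)^3(1+3r).
\end{equation}
Inequality \eqref{eq:Null} now follows from Lemma~\ref{lem:Interp}, \eqref{eq:Moment} and the next lemma.\qed

\begin{lemma}\label{lem:Fixed}
Assume \eqref{eq:M} with \eqref{eq:Norm}, and let $n>r\ge2$. With the weights \eqref{eq:Weights}, every $S$ satisfies
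\[
\E\Gamma_S\le2\log n+CrB_S^4 .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:Fixed}}
Fix $S=\{t_1<\dots<t_r\}$ and let $\X':=\X\setminus S$. Abbreviate $a:=a_S$ and $B:=B_S\ge r+1$. For $t\in S$ write
\[
\phi_t:=|\omega_{S\setminus t}|,\qquad\nu_t:=\nu_{S\setminus t},\qquad q_t:=q_{S\setminus t}.
\]
For $x\in\X'$ let $d(x):=\max_{t\in S}q_t(x)\in(0,1]$. By \eqref{eq:Weights},
\begin{equation}\label{eq:aBounds}
1/B\le a\le1\qquad\text{and}\qquad1-a\le Bd^{1/8}\qquad\text{on }\X'.
\end{equation}
All sets and weights constructed below are deterministic.

\medskip\noindent
\textbf{Step 1: monotone ratios.} Let $g\in\K_r$ vanish on $S$. It is classical that $g[T]\ge0$ for every $T\subseteq\X$ of size $r+1$, whether or not its points are consecutive. Indeed, if $T$ has endpoints $u<v$ and $y\in(u,v)$ is a design point outside $T$, then
\[
(v-u)\,g[T]=(v-y)\,g[(T\setminus u)\cup\{y\}]+(y-u)\,g[(T\setminus v)\cup\{y\}],
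\]
and the claim follows by induction on the number of design points in $[u,v]$.

Fix $t\in S$ and let $A=S\setminus t$. For $x\notin A$ we have $g[A\cup\{x\}]=g(x)/\omega_A(x)$. For $x<x'$ outside $A$,
\[
g[A\cup\{x'\}]-g[A\cup\{x\}]=(x'-x)\,g[A\cup\{x,x'\}]\ge0 .
\]
So $g/\omega_A$ is nondecreasing on $\X\setminus A$, and it vanishes at $t$. It follows that $g\,\omega_S\ge0$, and that $G:=|g|$, regarded as a function on $\X'$, satisfies
\begin{equation}\label{eq:Star}
G/\phi_t\text{ is nonincreasing on }\{x<t\}\text{ and nondecreasing on }\{x>t\},\quad\text{for every }t\in S .
\end{equation}
Put $Z:=\operatorname{sgn}(\omega_S)\,\eps$. Then
\[
\Gamma_S\le\sup_G\sum_{\X'}(2ZG-aG^2),
\]
where, here and below, $G$ ranges over the nonnegative functions on $\X'$ that satisfy \eqref{eq:Star}.

\medskip\noindent
\textbf{Step 2: zones and shells.} We partition $\X'$ into four \emph{zones} and at most $2(r-1)$ \emph{shells}, some possibly empty, with the following properties.
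\begin{enumerate}
\item[(a)] On each zone there is a function $\psi$ with values in $[2^{1-r},1]$ such that $G/\psi$ is monotone for every $G$. On two of the zones it is always nonincreasing, and on the other two it is always nondecreasing.
\item[(b)] On each shell there is a positive function $\phi$ such that, for every $G$, the ratio $G/\phi$ is monotone in a fixed direction and its maximum is at most $8$ times its minimum.
\end{enumerate}
Let $m:=(t_1+t_r)/2$. We describe the construction on $\{x\le m\}$. The construction on $\{x>m\}$ is its mirror image, with $t_r$ in the role of $t_1$.

The first zone is $\{x<t_1\}$. There both $G/\phi_{t_1}$ and $\phi_{t_1}$ are nonincreasing, so $G$ is nonincreasing and we take $\psi=1$.

For $t_1<x\le m$ write $y:=x-t_1$ and $y_j:=t_j-t_1$. The second zone consists of the points for which $y\notin(y_j/2,2y_j)$ for all $j=2,\dots,r$. On this zone let
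\[
\psi(x):=\prod_{j=2}^r\frac{|y-y_j|}{\max(y,y_j)} .
\]
Every factor lies in $[1/2,1]$. Moreover $G/\psi=(G/\phi_{t_1})\prod_{j\ge2}\max(y,y_j)$ is nondecreasing on the whole zone, by \eqref{eq:Star}.

The other points of $\X'\cap(t_1,m]$ can be split into at most $r-1$ shells, each contained in one of the sets $\{y_j/2<y<2y_j\}$. On a shell take $\phi=\phi_{t_1}$. Then $G/\phi$ is nondecreasing, and
\[
\frac{G(x)}{\phi_{t_1}(x)}=\frac{G(x)}{\phi_{t_r}(x)}\cdot\frac{x-t_1}{t_r-x}.
\]
The first factor on the right is nonincreasing. Across the shell, $x-t_1$ changes by a factor of at most $4$, and $t_r-x$ by a factor of at most $2$. This proves (b).

For a zone $J$, list its points in the direction in which $G/\psi$ is nonincreasing. Put $\gamma_J:=\alpha$ if this direction is left to right, and $\gamma_J:=\beta$ otherwise. By (a), $\sum_J\gamma_J=2$. Define a finite measure $\mu$, supported on the zones, by giving the $i$'th point of $J$ the mass
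\[
\gamma_J\,\psi_i^2/\Psi_i,\qquad\text{where }\Psi_i:=\psi_1^2+\dots+\psi_i^2 .
\]

\medskip\noindent
\textbf{Step 3: splitting the sum.} Let $s\ge0$ be an integer, to be chosen in Step 6, and put
\[
\eta:=e^{-s},\qquad U:=\{x\in\X':d(x)\ge\eta\},\qquad F:=\X'\setminus U .
\]
Partition $U$ into sets $U_t\subseteq\{q_t\ge\eta\}$, $t\in S$. On $\X'$ define
\[
b_t:=\frac1{4B}\Big(\one_{U_t}+\frac{q_t^{1/8}}{r}\Big),\qquad a':=a-\sum_{t\in S}b_t .
\]
The sum $\sum_tb_t$ is at most $1/(2B)$ everywhere, and at most $d^{1/8}/(4B)$ on $F$. By \eqref{eq:aBounds},
\begin{equation}\label{eq:aPrime}
\frac1{2B}\le a'\le1\ \text{ on }\X',\qquad1-a'\le2Bd^{1/8}\ \text{ on }F .
\end{equation}
We have $\Gamma_S\le\sum_{t\in S}\Phi_t+\sum_J\Phi'_J$, where $J$ runs over the zones and shells, and
\[
\Phi_t:=\sup_G\sum_{\X'}(2Z\one_{U_t}G-b_tG^2),\qquad\Phi'_J:=\sup_G\sum_J(2Z\one_FG-a'G^2).
\]

\medskip\noindent
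\textbf{Step 4: the terms $\Phi_t$.} Consider the points of $\X'$ to the right of $t$, listed from right to left. Since $\sqrt{\nu_t}$ is proportional to $\phi_t$, the function $h=G/\sqrt{\nu_t}$ is nonincreasing along this list. Apply \eqref{eq:Key} with $c^2=\one_{U_t}\nu_t$ and $w=b_t\nu_t$. The expected contribution of these points is at most
\begin{equation}\label{eq:Central}
4B\beta\sum_{x\in U_t,\,x>t}\frac{\nu_t(x)}{\nu_t(U_t\cap[x,\infty))+r^{-1}\sum_{z\ge x}q_t(z)^{1/8}\nu_t(z)} .
\end{equation}
Here $z$ may range over $\X$, because the points of $S$ to the right of $t$ have no $\nu_t$-mass.

If $x\in U_t$ and $z\ge x$, then $\nu_t((-\infty,z])\ge\eta$, and so $q_t(z)^{1/8}\ge q_t(z)\ge\eta\,\nu_t([z,\infty))$. Consequently
\[
\sum_{z\ge x}q_t(z)^{1/8}\nu_t(z)\ge\eta\sum_{z\ge x}\nu_t(z)\,\nu_t([z,\infty))\ge\frac\eta2\,\nu_t([x,\infty))^2\ge\frac{\eta^3}2 .
\]
By \eqref{eq:Log} with $u_0=\eta^3/(2r)$, the quantity \eqref{eq:Central} is at most $4B\beta\log(1+2r\eta^{-3})$. The points to the left of $t$ give the same bound with $\alpha$ in place of $\beta$. Therefore
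\begin{equation}\label{eq:PhiT}
\sum_{t\in S}\E\Phi_t\le12rBs+4rB\log(3r).
\end{equation}

\medskip\noindent
\textbf{Step 5: the terms $\Phi'_J$.} Let $J$ be a nonempty shell, listed so that $h=G/\phi$ is nonincreasing, and let $\Omega:=\sum_J\phi^2$. By (b) and \eqref{eq:aPrime},
\[
\sum_Ja'G^2\ge\frac1{4B}\Big(\sum_i\phi_i^2h_i^2+\frac{\Omega}{64}h_1^2\Big).
\]
The right side has the form $\sum_iw_ih_i^2$ with $w_i>0$ and $W_i\ge\Omega/(256B)$ for all $i$. Applying \eqref{eq:Key} with $c^2=\one_F\phi^2$ gives
\begin{equation}\label{eq:Shell}
\E\Phi'_J\le256B .
\end{equation}

Now let $J$ be a zone with $N\ge1$ points, listed as in Step 2. Take $h=G/\psi$, $c^2=\one_F\psi^2$ and $w=a'\psi^2$ in \eqref{eq:Key}. Then
\[
\E\Phi'_J\le\gamma_J\sum_{i\in F}\frac{\psi_i^2}{W_i}
=\gamma_J\Bigg(\sum_{i=1}^N\frac{w_i}{W_i}+\sum_{i\in F}\frac{(1-a_i')\psi_i^2}{W_i}-\sum_{i\in U}\frac{a_i'\psi_i^2}{W_i}\Bigg).
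\]
We have $W_N\le n$ and $W_1\ge4^{1-r}/(2B)$, so \eqref{eq:Log} bounds the first sum in the parentheses by $1+\log(4^rBn)$. For the other two sums we use \eqref{eq:aPrime}, which also gives $\Psi_i/(2B)\le W_i\le\Psi_i$. Adding over the four zones, we obtain
\begin{equation}\label{eq:Zones}
\sum_{\text{zones }J}\E\Phi'_J\le2\log n+2+2\log(4^rB)+4B^2\int_Fd^{1/8}\,\mathrm d\mu-\frac{\mu(U)}{2B}.
\end{equation}

\medskip\noindent
\textbf{Step 6: the choice of $s$.} The measure $\mu$ and the function $d$ do not depend on $s$. Put $M:=24rB^2$, and let $s$ be the largest nonnegative integer such that
\[
\mu\{d\ge e^{-s}\}\ge Ms .
\]
It exists because $s=0$ qualifies and $\mu$ is finite. Then $\mu(U)/(2B)\ge12rBs$, so the negative term in \eqref{eq:Zones} absorbs the first term in \eqref{eq:PhiT}. On the other hand, $\mu\{d\ge e^{-j}\}<Mj$ for every integer $j>s$. Splitting $F$ into the sets $\{e^{-j}\le d<e^{-(j-1)}\}$, $j>s$, we find
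\[
\int_Fd^{1/8}\,\mathrm d\mu\le M\sum_{j\ge1}je^{-(j-1)/8}\le73M .
\]
Combining \eqref{eq:PhiT}, \eqref{eq:Shell} and \eqref{eq:Zones} yields
\[
\E\Gamma_S\le2\log n+2+2\log(4^rB)+4rB\log(3r)+512(r-1)B+292B^2M .
\]
As $B\ge r+1$, the right side is at most $2\log n+CrB^4$.\qed

\subsection{Proof of Theorem~\ref{thm:Opt}}
The upper bounds follow from Theorems~\ref{thm:Iso} and~\ref{thm:Main} and Examples~\ref{ex:Mart}--\ref{ex:Unc}. For the lower bounds we first treat $r=1$. By \eqref{eq:Var}, for every $z\in\R^n$ and every $j$,
\begin{equation}\label{eq:Low}
\|\Pi_{\I_n}(z)\|^2\ge\max\Bigg\{\frac1j\Big(-\sum_{i\le j}z_i\Big)_+^2,\ \frac1{n-j+1}\Big(\sum_{i\ge j}z_i\Big)_+^2\Bigg\}.
\end{equation}

\medskip\noindent
\textbf{Independent errors.} Let $\chi_1,\dots,\chi_n$ be independent Bernoulli$(p)$ variables. Put $\eps_i:=s_i(\chi_i-p)/\sqrt{p(1-p)}$, where $s_i=-1$ for $i\le n/2$ and $s_i=1$ otherwise. The event that $\chi_i$ is the only nonzero variable has probability $p(1-p)^{n-1}$. On this event, $\sqrt{p(1-p)}\,\eps$ tends to $s_i$ times the $i$'th coordinate vector as $p\downarrow0$. These $n$ events are disjoint, so \eqref{eq:Low} gives
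\[
\liminf_{p\downarrow0}\E\|\Pi_{\I_n}(\eps)\|^2\ge\sum_{i\le n/2}\frac1i+\sum_{i>n/2}\frac1{n-i+1}\ge2\log\frac n2 .
\]

\medskip\noindent
\textbf{A construction for dependent errors.} Let $m\le n/2$. Let $\xi_1,\dots,\xi_m$ be martingale differences (respectively, uncorrelated mean-zero variables) with $\sum_j\E\xi_j^2=1$, and put
\[
\kappa:=\E\max_{j\le m}\,(\xi_1+\dots+\xi_j)_+^2 .
\]
Let $\zeta:=(\chi_1-p)/\sqrt{p(1-p)}$, so that $\E\zeta_+^2=1-p$. Let $\tau$ be uniform on $\{1,\dots,n\}$, and take $\xi$, $\zeta$ and $\tau$ independent. If $\tau+m-1\le n/2$, set $\eps_{\tau+j-1}:=-\sqrt n\,\xi_j$ for $j=1,\dots,m$. If $\tau>n/2$, set $\eps_\tau:=\sqrt n\,\zeta$. Set all other coordinates equal to zero.

Then $\E\eps_i^2\le1$ for every $i$. The $\eps_i$ are martingale differences (respectively, uncorrelated with mean zero) conditionally on $\tau$, and hence also unconditionally. Using \eqref{eq:Low} and letting $p\downarrow0$, we get
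\begin{equation}\label{eq:LowDep}
\Lambda_{n,1}\ge\kappa\sum_{m\le l\le n/2}\frac1l+\sum_{i>n/2}\frac1{n-i+1}\ge\kappa\log\frac n{2m}+\log\frac n2 .
\end{equation}

\medskip\noindent
\textbf{Martingale differences.} The classical example for the sharpness of Doob's inequality makes $\kappa$ arbitrarily close to $4$. Let $\upsilon$ be uniform on $(0,1)$, let $0<a<1/2$ and $0<b<1$, and consider the martingale $X_j:=\E(\upsilon^{-a}\mid\max(\upsilon,b^j))$, $j\ge0$. On $\{\upsilon\le b^j\}$ it equals $b^{-aj}/(1-a)$. Hence
\[
\sup_jX_j\ge\frac{b^a}{1-a}\,\upsilon^{-a},\qquad X_0=\frac1{1-a}\le2,\qquad\operatorname{Var}(X_j)\le\E\upsilon^{-2a}=\frac1{1-2a}.
\]
With $\xi_j:=(X_j-X_{j-1})/\sqrt{\operatorname{Var}(X_m)}$, monotone convergence and the triangle inequality give
\[
\liminf_{m\to\infty}\sqrt\kappa\ge\frac{b^a}{1-a}-2\sqrt{1-2a}.
\]
The right side tends to $2$ as $a\uparrow1/2$ and $b\uparrow1$. Letting $n\to\infty$ in \eqref{eq:LowDep} for fixed $a$, $b$ and $m$, we conclude that $\liminf_n\Lambda_{n,1}/\log n\ge5$.

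\medskip\noindent
\textbf{Uncorrelated errors.} By a theorem of Menshov (see \cite{KS89}), there is a universal $c>0$ such that, for every $m$, some orthonormal random variables $\varphi_1,\dots,\varphi_m$ satisfy
\[
\E\max_{j\le m}\,(\varphi_1+\dots+\varphi_j)^2\ge c\,m\log^2m .
\]
Let $\xi_j$ be $\varphi_j/\sqrt m$ multiplied by a common independent symmetric random sign. These variables are uncorrelated with mean zero, and $\kappa\ge(c/2)\log^2m$. Taking $m=\lfloor\sqrt n\rfloor$ in \eqref{eq:LowDep} gives a lower bound of order $\log^3n$.

\medskip\noindent
\textbf{Orders $r\ge2$.} Let $n_1:=\lfloor n/2\rfloor$ and $n_2:=n-n_1$. It remains to show that, for each of the three classes,
\begin{equation}\label{eq:Double}
\Lambda_{n,r}\ge\Lambda_{n_1,1}+\Lambda_{n_2,1}.
\end{equation}
For $0<\lambda<1/2$, let $\X_\lambda$ be the design
\[
\lambda^{n_1}<\dots<\lambda^2<\lambda<1-\lambda<1-\lambda^2<\dots<1-\lambda^{n_2}.
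\]
The cone $\K_r(\X_\lambda)$ contains $\pm x$ and $\pm(1-x)$. For every $t$ it also contains $(x-t)_+^{r-1}$, whose $(r-2)$'th derivative is convex, and $(-1)^r(t-x)_+^{r-1}=(x-t)_+^{r-1}-(x-t)^{r-1}$. Regard these functions as vectors indexed by $i=1,\dots,n$, and let $\lambda\downarrow0$. Then $1-x\to\one\{i\le n_1\}$ and $x\to\one\{i>n_1\}$. Furthermore,
\begin{align*}
(-1)^r\Big(\frac{x_{j+1}-x}{x_{j+1}}\Big)_+^{r-1}&\to(-1)^r\one\{i\le j\}&&\text{for }1\le j<n_1,\\
\Big(\frac{x-x_j}{1-x_j}\Big)_+^{r-1}&\to\one\{i>j\}&&\text{for }n_1<j<n .
\end{align*}
These limits, together with both signs of the two block indicators, generate the cone $K:=\big((-1)^{r+1}\I_{n_1}\big)\times\I_{n_2}$. So every element of $K$ is a limit of elements of $\K_r(\X_\lambda)$ as $\lambda\downarrow0$. By \eqref{eq:Var},
\[
\liminf_{\lambda\downarrow0}\|\Pi_{\K_r(\X_\lambda)}(z)\|^2\ge\|\Pi_K(z)\|^2\qquad\text{for every }z\in\R^n .
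\]
Take independent error vectors $\eps'\in\R^{n_1}$ and $\eps''\in\R^{n_2}$ from the class under consideration. Then $\eps:=((-1)^{r+1}\eps',\eps'')$ belongs to the same class, and $\|\Pi_K(\eps)\|^2=\|\Pi_{\I_{n_1}}(\eps')\|^2+\|\Pi_{\I_{n_2}}(\eps'')\|^2$. Fatou's lemma now gives \eqref{eq:Double}.\qed

\end{document}
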